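# A Short Proof of the Limit Theorems for Testing Group Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sakhanenko's tests for symmetry under a compact linear group rest on two limit theorems, one for the test process and one for its bootstrap version. We derive both from a single expansion, in a norm on measures that affine maps preserve and group averaging does not increase. We assume a uniformly bounded semialgebraic subgraph class, a $C^1$ density $p$ with $(1+|x|)|p'(x)|$ integrable, and an asymptotically linear estimator of the affine standardization. For the first theorem this is less than was originally assumed. The second also needs regularity of the estimator under resampling, which the original proof uses tacitly. We state this condition and show that the theorem is false without it. We verify it for the sample mean under two moments and, for orthogonal groups, for the sample mean and covariance under four.

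**Keywords:** group symmetry; empirical process; bootstrap; affine invariant norm

**Classification:** MSC 62G10, 60F17, 62G09

## 1. Introduction

Fix a compact group $\mathcal S$ of invertible linear maps of $\mathbb R^d$. A distribution $P$ is *$\mathcal S$-symmetric* if a nonsingular affine map $A_0$ carries it to an $\mathcal S$-invariant one. Sign changes, orthogonal maps and coordinate permutations give reflective, ellipsoidal and permutation symmetry. To test this property from an i.i.d. sample $X_1,\dots,X_n$, Sakhanenko [1] estimates $A_0$, compares the empirical distribution of the residuals with its group average, and finds critical values by bootstrap.

The main results of [1] are two functional limit theorems. Their proofs follow the treatment of ellipsoidal symmetry by Koltchinskii and Sakhanenko [2] and depend on two lemmas that [1] states without proof. One contains six continuity and differentiability assertions. The other gives the uniform Donsker property for three classes built from affine maps and Haar integrals.

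We use neither lemma. We let the affine maps act on measures, and we compare measures over all bounded semialgebraic functions of a fixed complexity. In this norm an affine map is an isometry and group averaging is a contraction. One relation between random measures then survives sampling, standardizing and averaging, and it yields the required expansion. Since the bootstrap is a composition of these operations, it needs no further expansion.

We obtain Theorem 1 of [1] in full, with the continuity condition on the function class removed and the condition on the density weakened. We obtain Theorem 2 of [1] with the same improvements, once its tacit assumption on the estimator is written out as condition (B).

Several ingredients are known. Splitting the process into an empirical term and a drift is standard; see [1,2] and van der Vaart and Wellner [3]. Resampling from a symmetrized law was studied by Romano [4] and Arcones and Giné [5]. As in [1], we use the central limit theorem under changing laws of Giné and Zinn [6]. Our norm extends the half-space distance, applied to symmetry models by Beran and Millar [7]. Related limit theorems for particular classes are given by Albisetti, Balabdaoui and Holzmann [8] for ellipsoidal symmetry and by Cholaquidis et al. [9] for an unknown reflection. The contribution here is the reduction of both theorems to Lemma 2.

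Section 2 fixes notation and Section 3 states the results. Section 4 examines condition (B), Section 5 contains the proofs, and Section 6 compares them with the original ones. The Appendix lists definitions and the general results that we quote.

## 2. Notations and Preliminaries

Let $\mathcal A$ be the vector space of affine maps $Hx=Lx+b$ of $\mathbb R^d$. Give it the Euclidean norm of the entries of $(L,b)$, so that $|Hx|\le |H|(1+|x|)$. The determinant and trace of $H$ are those of $L$, and $I$ is the identity map.

For a finite signed measure $\mu$ write $\mu(g)=\int g\,d\mu$. Its image under $A\in\mathcal A$ is $A\mu$, so $(A\mu)(g)=\mu(g\circ A)$. With $m$ the Haar probability measure on $\mathcal S$, put
$$M\mu=\int S\mu\;m(dS),\qquad m_f(x)=\int f(Sx)\,m(dS),\qquad \tilde f=f-m_f .$$
Then $(M\mu)(f)=\mu(m_f)$, and the invariance of $m$ gives
$$(M\mu)(\tilde f)=0. \tag{1}$$

Throughout, $\mathcal F$ is a **uniformly bounded semialgebraic subgraph class** (see the Appendix). Let $P_n$ be the empirical measure of the sample and $\nu_n=\sqrt n(P_n-P)$. Let $A_n$ be a Borel estimator of a nonsingular $A_0\in\mathcal A$. Events of vanishing probability will not matter, so we take estimators to be nonsingular. We assume:

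**(D)** $P$ has a $C^1$ density $p$ with $\int(1+|x|)\,|p'(x)|\,dx<\infty$.

**(A)** $\sqrt n(A_n-A_0)=\nu_n(\gamma)+o_p(1)$ for some $\gamma:\mathbb R^d\to\mathcal A$ with $P|\gamma|^2<\infty$.

Condition (A) is the assumption on the estimator in [1], and (D) follows from condition (S1) there. The test process and statistic are
$$\xi_n(f)=\sqrt n\,(A_nP_n)(\tilde f),\quad f\in\mathcal F,\qquad T_n=\|\xi_n\|_{\mathcal F}=\sup_{f\in\mathcal F}|\xi_n(f)| .$$

For a distribution $Q$, let $W_Q$ be the $Q$-Brownian bridge and let $E_Q(f;A)=(AQ)(\tilde f)$. If $Q$ satisfies (D), then $E_Q$ has a derivative $E_Q'$ in $A$, by Lemma 1 below. If also $Q|\gamma|^2<\infty$, define the Gaussian process
$$\xi_Q(f)=W_Q(\tilde f\circ A_0)+E_Q'(f;A_0)\big(W_Q(\gamma)\big).$$

## 3. Main Results

**Theorem 1.** *Under (D) and (A), the process $\xi_P$ has a Radon law in $\ell^\infty(\mathcal F)$, and $\xi_n-\sqrt n\,E_P(\cdot\,;A_0)$ converges weakly to $\xi_P$ in that space. If $A_0P$ is $\mathcal S$-invariant, then $\xi_n$ itself converges to $\xi_P$.*

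The symmetrizations of $P$ and $P_n$ are
$$P^s=A_0^{-1}MA_0P,\qquad P_n^s=A_n^{-1}MA_nP_n,$$
as in formulas (3) and (4) of [1]. Given the data, draw $n$ independent points from $P_n^s$. Let $\hat P_n$ and $\hat A_n$ be the empirical measure and the estimator computed from them, and put
$$\hat\nu_n=\sqrt n(\hat P_n-P_n^s),\qquad \hat\xi_n(f)=\sqrt n\,(\hat A_n\hat P_n)(\tilde f).$$
The symbols $o_p$ and $O_p$ refer to the joint law of the data and the resample. The distance $d_{BL}(\zeta,\zeta')$ is the supremum of $|\hat{\mathbb E}^*\Phi(\zeta)-\hat{\mathbb E}^*\Phi(\zeta')|$ over 1-Lipschitz functionals $\Phi$ bounded by 1. Here $\hat{\mathbb E}^*$ is outer expectation given the data.

A *step function* is a finite sum $\sum H_i1_{R_i}$, with $H_i\in\mathcal A$ and closed parallelepipeds $R_i$. Condition **(B)** has two parts:

**(B1)** $\sqrt n(\hat A_n-A_n)=\hat\nu_n(\gamma)+o_p(1)$.

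**(B2)** $P^s|\gamma|^2<\infty$, and for every step function $\varphi$ the matrix of second moments of $\gamma-\varphi$ under $P_n^s$ converges in probability to the one under $P^s$.

The statement of Theorem 2 in [1] omits this condition, but its proof relies on such a condition. It uses (B1) in its display (14), and then applies the central limit theorem to $\hat\nu_n(\gamma)$. That step is the only purpose of (B2).

**Theorem 2.** *Under (D), (A) and (B), $d_{BL}(\hat\xi_n,\xi_{P^s})\to0$ in probability. If $A_0P$ is $\mathcal S$-invariant, then $P^s=P$ and the limit is $\xi_P$.*

For $0<\alpha<1$, let $t_\alpha$ be the $(1-\alpha)$-quantile of $\|\xi_P\|_{\mathcal F}$. Let $\hat t_{n,\alpha}$ be the conditional $(1-\alpha)$-quantile of $\|\hat\xi_n\|_{\mathcal F}$.

**Corollary.** *Assume (D) and (A). Let $c_n=t_\alpha$, or assume (B) as well and let $c_n=\hat t_{n,\alpha}$.*

*(a) If $A_0P$ is $\mathcal S$-invariant and $\xi_P$ is not almost surely zero, then $\mathbb P\{T_n\ge c_n\}\to\alpha$.*

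*(b) If $E_P(f;A_0)\ne0$ for some $f\in\mathcal F$, then $\mathbb P\{T_n\ge c_n\}\to1$. When $\mathcal F$ determines distributions, this covers every $P$ satisfying the assumptions that is not $\mathcal S$-symmetric.*

## 4. Detailed Examples

**The estimators of [1] satisfy (A) and (B).** We treat two cases together:

- $k=1$: $A_nx=x-\bar X_n$, and $\mathcal S$ is arbitrary.
- $k=2$: $A_nx=V_n^{-1}(x-\bar X_n)$, where $V_n$ is the positive square root of the covariance matrix of $P_n$, and $\mathcal S$ consists of orthogonal maps.

Assume (D) and $\mathbb E|X_1|^{2k}<\infty$. Let $\psi$ be the vector of monomials of degree at most $k$. Then $A_n=\Psi(P_n(\psi))$ and $A_0=\Psi(P(\psi))$ for a map $\Psi$ that is $C^1$ near $P(\psi)$. Hence (A) holds with $\gamma=\Psi'(P(\psi))\psi$.

The measure $P_n^s$ is the law of $A_n^{-1}SA_nY$, with independent $S\sim m$ and $Y\sim P_n$. Almost surely, $A_n\to A_0$, $P_n\to P$ weakly, and $|x|^{2k}$ is uniformly integrable under $(P_n)$. Also $|A_n^{-1}SA_nx|\le C(1+|x|)$, with $C$ independent of $n$ and $S$. So, almost surely, $P_n^s\to P^s$ weakly and $|x|^{2k}$ is uniformly integrable under $(P_n^s)$. Since $P^s$ has a density, $P_n^s(u)\to P^s(u)$ for every Lebesgue-a.e. continuous $u$ bounded by a multiple of $(1+|x|)^{2k}$. This gives (B2), and it gives $\hat\nu_n(\psi)=O_p(1)$ by Chebyshev's inequality.

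The measure $A_nP_n$ has mean zero and, if $k=2$, identity covariance. Applying $M$ changes neither, so $P_n^s(\psi)=P_n(\psi)$; compare [9, (3.3)]. Thus $\hat A_n-A_n=\Psi(\hat P_n(\psi))-\Psi(P_n^s(\psi))$, and (B1) follows because $\Psi$ is $C^1$.

**Theorem 2 fails without (B), even if (B1) is kept.** Take $d=1$, $\mathcal S=\{I,-I\}$, $P=N(0,1)$, $A_0=I$ and $\mathcal F=\{f\}$ with $f=1_{[0,\infty)}$. Put $\kappa(x)=j$ if $x$ is an odd multiple of $2^{-j}$ with $j\ge1$, and $\kappa(x)=0$ otherwise. Let $A_nx=x-\theta_n$, where

- on a sample without ties, $\theta_n$ is the least $\theta\ge0$ with $\kappa(2\theta-X_1)=n$;
- on a sample with ties, $\theta_n=P_n(\kappa)-1/2$.

Almost surely the data have no ties, $\theta_n\le2^{-n}$ and $\nu_n(\kappa)=0$. So (A) holds with $\gamma(x)$ the constant map $-\kappa(x)$, and all hypotheses printed in [1] are met.

Now $P_n^s$ is uniform on the $2n$ points $X_j$ and $2\theta_n-X_j$, and $P_n^s(\kappa)=1/2$. With probability tending to one the resample has a tie, and then $\hat\theta_n=\hat P_n(\kappa)-1/2$. Hence (B1) holds. But $\hat P_n(\kappa)$ is an integer, so $|\hat\theta_n|\ge1/2$. Since $\hat P_n\to P$ weakly in probability,
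$$n^{-1/2}|\hat\xi_n(f)|\ge P[0,1/2]-o_p(1),$$
and $\hat\xi_n(f)$ diverges.

## 5. Proofs

Replace $X_j$ by $A_0X_j$, the estimators by $A_nA_0^{-1}$ and $\hat A_nA_0^{-1}$, and $\gamma(x)$ by $\gamma(A_0^{-1}x)A_0^{-1}$. The assumptions, the processes and their limits are unchanged, so we may suppose that $A_0=I$. By scaling, $|f|\le1$ for all $f\in\mathcal F$.

Let $\mathcal G$ consist of *all* functions $\mathbb R^d\to[-1,1]$ whose subgraph is described by $l$ polynomial inequalities of degree at most $r$. Choose $r,l$ so large that $\mathcal G$ contains $\mathcal F$, the constant 1 and the indicators of closed parallelepipeds. Write $\|\mu\|=\sup_{g\in\mathcal G}|\mu(g)|$.

An affine substitution does not raise degrees, so $\mathcal G$ is closed under composition with affine maps. Therefore, for nonsingular $B\in\mathcal A$,
$$\|B\mu\|=\|\mu\|,\qquad \|M\mu\|\le\|\mu\|\le\|\mu\|_{TV}, \tag{2}$$
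where $\|\mu\|_{TV}=|\mu|(\mathbb R^d)$. In particular $|\mu(\tilde f)|\le2\|\mu\|$ for $f\in\mathcal F$. The relations (2) also hold for the supremum norm over $\mathcal G^2=\{gh:g,h\in\mathcal G\}$.

By Fact 1 of the Appendix, $\mathcal G$ has polynomial covering numbers. So do $\mathcal G^2$ and $\mathcal H=\mathcal G\cup\{m_g:g\in\mathcal G\}$, because
$$|gh-g'h'|\le|g-g'|+|h-h'|,\qquad Q|m_g-m_h|\le(MQ)|g-h| .$$

We also use continuity in the mean. For $k=0,1$ and $u\in L_1((1+|x|)^kdx)$,
$$\int(1+|x|)^k\,|u(Bx)-u(x)|\,dx\to0\quad\text{as }B\to I. \tag{3}$$
This is clear for continuous $u$ with compact support. Such functions are dense, and the operators $u\mapsto u\circ B$ are uniformly bounded for $B$ near $I$, so (3) holds in general.

If $Q$ satisfies (D) with density $q$, let $D_Q[H]$ be the finite signed measure with density $-q'(x)Hx-q(x)\operatorname{tr}H$. It is linear in $H\in\mathcal A$.

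**Lemma 1.** *Let $Q$ satisfy (D). As $B\to I$,*

*(a) $\|BQ-Q-D_Q[B-I]\|_{TV}=o(|B-I|)$;*

*(b) $\sup_{g\in\mathcal G}Q|g\circ B-g|\to0$.*

**Proof.** (a) Write $B^{-1}=I+H$, so that $H=-(B-I)+o(|B-I|)$. The density of $BQ$ is $q(x+Hx)\det(I+H)$, and $\det(I+H)=1+\operatorname{tr}H+o(|H|)$. By (3),
$$\int|q(x+Hx)-q(x)-q'(x)Hx|\,dx\le|H|\sup_{0\le t\le1}\int(1+|x|)\,|q'(x+tHx)-q'(x)|\,dx=o(|H|).$$
Multiplying the two expansions gives (a).

(b) This is the easy half of the Kolmogorov–Riesz compactness criterion. Being totally bounded in $L_1(Q)$, the class $\mathcal G$ has a finite $\varepsilon$-net of continuous functions $u$ with $|u|\le1$. If $Q|g-u|\le\varepsilon$, then
$$Q|g\circ B-g|\le(BQ)|g-u|+Q|u\circ B-u|+Q|u-g|\le2\varepsilon+2\|BQ-Q\|_{TV}+Q|u\circ B-u| .$$
The last two terms tend to zero, by (a) and dominated convergence, for each of the finitely many $u$. ∎

By (a), $E_Q'(f;I)(H)=D_Q[H](\tilde f)$. Hence
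$$\xi_Q(f)=W_Q(\tilde f)+D_Q[W_Q(\gamma)](\tilde f).$$

For $0<\delta<1$ define the seminorm
$$\omega(\mu,\delta)=\sup_{|B-I|\le\delta}\|B\mu-\mu\|\le2\|\mu\| .$$
For sequences of random measures, write $\mu_n\approx\mu_n'$ if
$$\sqrt n\,\omega(\mu_n-\mu_n',\delta_n)=o_p(1)\quad\text{for all constants }\delta_n\to0 .$$
This relation is transitive.

**Lemma 2.** *Let $Q$ satisfy (D), let $Q_n\approx Q$, and let $B_n=I+O_p(n^{-1/2})$ be random affine maps, depending on $Q_n$ in any way. Then, in the norm $\|\cdot\|$,*
$$\sqrt n\,(B_nQ_n-Q_n)=D_Q[\sqrt n(B_n-I)]+o_p(1). \tag{4}$$
*Moreover, $B_nQ_n\approx Q$ and $MQ_n\approx MQ$.*

**Proof.** We have
$$B_nQ_n-Q_n=\{B_n(Q_n-Q)-(Q_n-Q)\}+\{B_nQ-Q\}.$$
With probability tending to one, the first term has norm at most $\omega(Q_n-Q,n^{-1/4})=o_p(n^{-1/2})$. Lemma 1(a) applies to the second term, and (4) follows.

The leading term in (4) is a combination, with $O_p(1)$ coefficients, of finitely many fixed measures having integrable densities. For each of them $\omega(\cdot,\delta_n)\to0$, by (3). Thus $B_nQ_n\approx Q_n\approx Q$.

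Finally, (2) gives $\|BS\mu-S\mu\|=\|S^{-1}BS\mu-\mu\|$. Compactness gives $|S^{-1}BS-I|\le c|B-I|$ for all $S\in\mathcal S$. Averaging over $S$ yields $\omega(M\mu,\delta)\le\omega(\mu,c\delta)$ for small $\delta$, so $MQ_n\approx MQ$. ∎

**Lemma 3.** *Let $Q$ satisfy (D), and let $Q_n$ be possibly random distributions with $\|Q_n-Q\|_{\mathcal G^2}=o_p(1)$. Given $Q_n$, let $\hat Q_n$ be the empirical measure of $n$ independent draws from $Q_n$, and put $\beta_n=\sqrt n(\hat Q_n-Q_n)$.*

*(a) $\hat Q_n\approx Q_n$.*

*(b) Suppose that $Q_n|\gamma-\varphi|^2\to Q|\gamma-\varphi|^2<\infty$ in probability for every step function $\varphi$. Then $\xi_Q$ is Radon, and the process $\zeta_n(f)=\beta_n(\tilde f)+D_Q[\beta_n(\gamma)](\tilde f)$ satisfies $d_{BL}(\zeta_n,\xi_Q)=o_p(1)$, expectations being taken given $Q_n$.*

**Proof.** A product of two members of $\mathcal H$ is an average of members of $\mathcal G^2$. So there are constants $\eta_n\to0$ such that, with probability tending to one,
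$$\sup_{g,h\in\mathcal H}|(Q_n-Q)(gh)|\le\eta_n .$$
Fact 2 holds for every nonrandom sequence obeying this bound, and hence uniformly over such sequences. We may therefore apply it to $\beta_n$ given $Q_n$.

(a) We have $\omega(\beta_n,\delta_n)=\sup|\beta_n(g\circ B-g)|$, over $g\in\mathcal G$ and $|B-I|\le\delta_n$. This is $o_p(1)$ by Lemma 1(b) and the equicontinuity in Fact 2.

(b) The process $\xi_Q$ is the sum of a continuous image of $W_Q\in\ell^\infty(\mathcal H)$ and a finite-dimensional term, so it is Radon. If $\gamma$ is a step function, then $\zeta_n$ and $\xi_Q$ are the images of $\beta_n$ and $W_Q$ under one bounded linear map $\ell^\infty(\mathcal H)\to\ell^\infty(\mathcal F)$, and Fact 2 gives the claim.

In general, replacing $\gamma$ by a step function $\varphi$ moves these processes by at most $C|\beta_n(\gamma-\varphi)|$ and $C|W_Q(\gamma-\varphi)|$, where $C$ depends only on $Q$. Bounding means by standard deviations,
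$$d_{BL}(\zeta_n,\xi_Q)\le C(Q_n|\gamma-\varphi|^2)^{1/2}+C(Q|\gamma-\varphi|^2)^{1/2}+o_p(1).$$
The right side is $2C(Q|\gamma-\varphi|^2)^{1/2}+o_p(1)$, and step functions are dense in $L_2(Q)$. ∎

**Proof of Theorem 1.** Lemma 3(a) with $Q_n=Q=P$ gives $P_n\approx P$. By (4) and (A),
$$\sqrt n\,(A_nP_n-P)=\nu_n+D_P[\nu_n(\gamma)]+o_p(1).$$
Evaluated at $\tilde f$, the left side is $\xi_n(f)-\sqrt n\,E_P(f;I)$. The right side converges weakly to $\xi_P$ by Lemma 3(b). If $P$ is invariant, then $P=MP$, and $E_P(f;I)=0$ by (1). ∎

**Proof of Theorem 2.** The law $P^s=MP$ has density $\int p(Sx)\,m(dS)$, since $|\det S|=1$ on a compact group. Differentiating under the integral shows that it satisfies (D). Starting from $P_n\approx P$, Lemma 2 gives in turn
$$A_nP_n\approx P,\qquad MA_nP_n\approx P^s,\qquad P_n^s=A_n^{-1}MA_nP_n\approx P^s .$$
Next, (2) for $\mathcal G^2$ gives
$$\|P_n^s-P^s\|_{\mathcal G^2}=\|MA_nP_n-A_nP^s\|_{\mathcal G^2}\le\|P_n-P\|_{\mathcal G^2}+\|A_nP-P\|_{TV}+\|P^s-A_nP^s\|_{TV}.$$
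This is $o_p(1)$, by Fact 2 for the class $\mathcal G^2$ and Lemma 1(a). So Lemma 3 applies with $Q_n=P_n^s$ and $Q=P^s$, and $\hat P_n\approx P_n^s\approx P^s$.

By (A), (B) and Chebyshev's inequality, $\hat A_n=I+O_p(n^{-1/2})$. Apply (4) to the pairs $(\hat A_n,\hat P_n)$ and $(A_n,P_n^s)$, and subtract:
$$\sqrt n\,(\hat A_n\hat P_n-A_nP_n^s)=\hat\nu_n+D_{P^s}[\sqrt n(\hat A_n-A_n)]+o_p(1). \tag{5}$$
The measure $A_nP_n^s=MA_nP_n$ vanishes on every $\tilde f$, by (1). So the left side of (5), evaluated at $\tilde f$, is $\hat\xi_n(f)$. By (B1), $\|\hat\xi_n-\zeta_n\|_{\mathcal F}=o_p(1)$, with $\zeta_n$ as in Lemma 3(b). Hence
$$d_{BL}(\hat\xi_n,\zeta_n)\le\hat{\mathbb E}^*\min\{2,\|\hat\xi_n-\zeta_n\|_{\mathcal F}\}=o_p(1).$$
Lemma 3(b), whose hypothesis follows from (B2), completes the proof. ∎

**Proof of the Corollary.** (a) By Fact 3, the distribution function $F$ of $\|\xi_P\|_{\mathcal F}$ is continuous. By Theorem 1, $F(T_n)$ is asymptotically uniform on $[0,1]$. Also $F(c_n)\to1-\alpha$ in probability. For the bootstrap quantile this holds because, by Theorem 2, the conditional distribution function of $\|\hat\xi_n\|_{\mathcal F}$ converges uniformly to $F$ in probability. The event $\{T_n\ge c_n\}$ lies between $\{F(T_n)>F(c_n)\}$ and $\{F(T_n)\ge F(c_n)\}$, which proves (a).

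(b) Here $T_n\to\infty$ in probability by Theorem 1, while $c_n=O_p(1)$, by Theorem 2 in the bootstrap case. If $P$ is not $\mathcal S$-symmetric, then $P\ne MP$, and a determining class contains an $f$ with $P(\tilde f)\ne0$. ∎

## 6. Conclusion

Both limit theorems are instances of (4). It is applied to the sample for Theorem 1, and to the resample and the resampling law for Theorem 2.

In terms of the assertions (C1)–(C6) of [1], Lemma 1 does the work of (C1)–(C3) and needs no continuity assumption on $\mathcal F$. A single triangle inequality replaces (C4). Assertions (C5) and (C6) disappear, and so do the three Donsker classes that combine affine parameters with Haar integrals. They give way to the bound $\omega(M\mu,\delta)\le\omega(\mu,c\delta)$.

Expansion (5) uses only (D) and the rates $A_n-A_0=O_p(n^{-1/2})$ and $\hat A_n-A_0=O_p(n^{-1/2})$. It is therefore available for estimators whose behavior under resampling is described by conditions other than (B).

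## 7. Appendix

**Semialgebraic subgraph classes.** The subgraph of $g$ is the set of $(x,t)$ with $0\le t\le g(x)$ or $g(x)\le t\le0$. We say that it is *described by $l$ polynomial inequalities of degree at most $r$* if it is a Boolean combination of $l$ sets $\{\pi_i\ge0\}$, with polynomials $\pi_i$ of degree at most $r$. We call $\mathcal F$ a *semialgebraic subgraph class* if one pair $(r,l)$ serves for all its members. The definition in [1] imposes a further requirement on products, which we do not need.

**The smoothness conditions of [1].** Condition (S1) requires a bounded $C^1$ density with $|p'(x)|\le C(1+|x|)^{-a}$ for some $a>d+1$. This implies (D). Condition (S2) requires $\mathcal F$ to be uniformly bounded and uniformly continuous in Lebesgue measure on balls, in a specified sense. We keep only the boundedness.

**Measurability.** Index $\mathcal G$ by the coefficients $c$ of the $l$ polynomials together with the Boolean formula. The statements "$c$ describes the subgraph of a function $g_c$ with values in $[-1,1]$" and "$y=g_c(x)$" are first-order formulas over the reals. By the Tarski–Seidenberg theorem [10, Section 2.2], they define semialgebraic sets. So $\mathcal G$ is *Borel parametrized*: the index set is a Borel subset of a Euclidean space and $(c,x)\mapsto g_c(x)$ is Borel. The same then holds for $\mathcal G^2$ and $\mathcal H$. Suprema over these classes are universally measurable, which justifies the passage between conditional and joint probabilities. Elsewhere, probabilities are outer probabilities where necessary.

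**Quoted results.** A class has *polynomial covering numbers* if there are $C,v$ such that, for every distribution $Q$ and every $0<\varepsilon<1$, it is covered by at most $C\varepsilon^{-v}$ balls of radius $\varepsilon$ in $L_1(Q)$.

**Fact 1** ([11, Lemmas II.15, II.18 and II.25]). *A class of functions bounded by 1, whose subgraphs are described by $l$ polynomial inequalities of degree at most $r$, has polynomial covering numbers.*

**Fact 2** ([12, Theorem 2.8.9 and Example 1.5.10]; see also [6]). *Let $\mathcal K$ be a Borel parametrized class of functions bounded by 1 that contains the constant 1 and has polynomial covering numbers. Let $Q_n$ and $Q$ be nonrandom distributions with $\sup_{g,h\in\mathcal K}|(Q_n-Q)(gh)|\to0$. Then the empirical process $\beta_n$ of $n$ independent draws from $Q_n$ converges weakly in $\ell^\infty(\mathcal K)$, equivalently in $d_{BL}$, to a Radon version of $W_Q$. Moreover, whenever $\varepsilon_n\to0$,*
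$$\sup\{|\beta_n(g-h)|:g,h\in\mathcal K,\ Q|g-h|\le\varepsilon_n\}=o_p(1).$$

**Fact 3** ([13]; used only for the Corollary). *The norm of a centered Gaussian Radon random element of a Banach space has a continuous distribution function, unless the element is almost surely zero.*
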